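# How Many Functionals Does Multivariate Plug-in Bandwidth Selection Need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bandwidth matrix, density functional, kernel estimator, lower bound, monodromy group, sequential strategy.

## Abstract

The plug-in selector of Wand and Jones (1994) for a full $d\times d$ bandwidth matrix estimates $\binom{d+3}{4}$ density functionals at its last stage, in order to find only $\frac12d(d+1)$ parameters. We ask how far this count can be reduced. A deterministic strategy may request the exact value of any linear functional of the density of $X_1-X_2$, and each request may depend on the earlier answers. It is judged by its worst-case relative excess in asymptotic mean integrated squared error. We prove that the count is exactly optimal in every dimension: with one functional fewer, this excess is bounded away from zero. On the other hand, $O\{d^2\log(\epsilon^{-1}\log d)\}$ sequentially chosen functionals guarantee a small excess $\epsilon$. For fixed $\alpha>0$, large $d$ and $d^{3+\alpha}\le N\le\frac15\binom{d+3}{4}$, the best excess attainable with $N$ functionals is $d^{-\Theta(N/d^2)}$.

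## 1. Introduction

The accuracy of a multivariate kernel density estimator depends heavily on its bandwidth matrix. Plug-in methods choose this matrix by minimising an estimate of the asymptotic mean integrated squared error (AMISE). The density enters the AMISE through the functionals $\psi_{\mathbf m}=\int f^{(\mathbf m)}f$ with $|\mathbf m|=4$. Wand and Jones (1994) measured the cost of a plug-in strategy by the number of functionals estimated, and drew attention to its rapid growth with the dimension. For a full matrix and one stage their formula gives $\binom{d+3}{4}$, that is, 5, 15, 35 and 70 for $d=2,\ldots,5$. (Their Table 1 prints 36 for the third value.)

Later work has improved the pilot estimates (Duong and Hazelton, 2003, Chacón and Duong, 2010) and accelerated their computation (Gramacki and Gramacki, 2017). Chacón and Duong (2015) showed how certain linear combinations of the estimates can be computed directly. It is therefore natural to hope that a few well chosen combinations would suffice. Indeed, $\frac12d(d+1)$ of them are enough to *verify* that a proposed matrix is optimal, and a sequential strategy could choose each combination in the light of the previous ones. Counting parameters does not exclude such savings. Rabin (1972), for example, solves a linear system exactly from about half as many sequentially chosen scalar products as it has coefficients.

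In this article we show that no exact saving is possible in the worst case, even if a deterministic strategy may use higher order $\psi_{\mathbf m}$, covariances, or any other linear functional of the density of $X_1-X_2$. We know of no earlier lower bound for sequential plug-in strategies. We also show that large savings are possible in high dimensions if a small loss is accepted, and we bound the best trade-off from both sides.

The exact bound rests on a monodromy group, which we compute by the method of Harris (1979). The main step is then to show that the requests can always be answered so that this group stays large. The quantitative bound uses an adversary in the manner of Nemirovski and Yudin (1983). Related bounds for linear systems, such as those of Dereziński, Epperly and Meyer (2026), count matrix–vector products rather than arbitrary scalar functionals.

Section 2 sets up the problem. Section 3 constructs the densities used in the lower bounds and treats fixed lists of functionals. The exact bound is proved in Section 4. Sequential strategies are given in Section 5, and Section 6 limits their performance. Section 7 contains some concluding remarks.

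## 2. Plug-in Strategies and Their Cost

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices and $\mathbb T\subset\mathbb S\otimes\mathbb S$ the space of fully symmetric tensors of order four. Both carry the Frobenius inner product and norm. Their dimensions are

$$D=\tfrac12d(d+1)\qquad\text{and}\qquad M=\binom{d+3}{4}.$$

Write $|X|$ for the determinant, $q_X(\xi)=\xi^\top X\xi$ and $\ell_v(\xi)=v^\top\xi$. We regard $T\in\mathbb T$ both as a linear functional on quartic forms and as an operator on $\mathbb S$, with $\langle X,TY\rangle=T(q_Xq_Y)$.

If $f$ has square integrable second derivatives and characteristic function $\tilde f$, then the fourth order $\psi_{\mathbf m}$ are the entries of the tensor

$$T_f(p)=(2\pi)^{-d}\int p(\xi)|\tilde f(\xi)|^2\,d\xi. \tag{2.1}$$

This is positive at every non-zero non-negative quartic form. Hence $T_f$ lies in the interior $\mathcal C$ of the convex cone generated by the tensors $v^{\otimes4}$. Members of $\mathcal C$ are positive definite operators.

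Let $K$ be a spherically symmetric density with $R(K)=\int K^2$ and $\mu_2(K)=\int x_1^2K$ finite. Measure the bandwidth matrix $H$ in units of $[R(K)/\{n\mu_2(K)^2\}]^{2/(d+4)}$. Then the AMISE, equation (2.4) of Wand and Jones (1994), is proportional to

$$Q_T(H)=4|H|^{-1/2}+\langle H,TH\rangle,\qquad T=T_f.$$

The *excess* of $H$ is $Q_T(H)/\min Q_T-1$.

For positive definite $T$, let $B(T)$ minimise the strictly convex function $F_T(B)=\frac12\langle B,TB\rangle-\log|B|$ over $B\succ0$. It is the only positive definite solution of

$$TB=B^{-1}. \tag{2.2}$$

Every solution of (2.2) has $\langle B,TB\rangle=d$. Differentiation shows that $B=B(T)$ and the minimiser $H=H(T)$ of $Q_T$ are related by

$$H=|B|^{-1/(d+4)}B,\qquad B=|H|^{1/4}H,\qquad \min Q_T=(d+4)|B|^{-2/(d+4)}. \tag{2.3}$$

Since $|H|^{-1/2}$ is convex, every $H\succ0$ satisfies

$$Q_T(H)-\min Q_T\ge\lambda_{\min}(T)\,\|H-H(T)\|^2. \tag{2.4}$$

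A linear change of coordinates $\Gamma$ replaces $T$ by $T^\Gamma$, where $T^\Gamma(\ell_v^4)=T(\ell_{\Gamma v}^4)$. Then $B(T)=\Gamma B(T^\Gamma)\Gamma^\top$, and corresponding bandwidth matrices have the same excess.

Let $g_f$ be the density of $X_1-X_2$, where $X_1,X_2$ are independent with density $f$. By a *functional* we mean a quantity $\Lambda(g_f)$, where $\Lambda$ is any real linear map on the Schwartz space. Examples are the $\psi_{\mathbf m}$ of all orders, the entries of the covariance matrix, the expectations of kernel estimators of $\psi_{\mathbf m}$ with any fixed pilot, and linear combinations of these.

An *$N$-strategy* is a deterministic rule that requests $N$ functionals in turn, receives their exact values, and returns a matrix $H\succ0$. Each request may depend arbitrarily on the earlier answers. We write $\epsilon_d(N)$ for the infimum over $N$-strategies of the supremum of the excess over Schwartz densities. It does not depend on $n$ or $K$. The lower bounds thus concern the error that remains when functional estimation is perfect.

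## 3. Densities with Prescribed $\psi_{\mathbf m}$ Functionals

Let $u$ be uniform on the unit sphere and put $T_0=d\,E(u^{\otimes4})$. Then

$$T_0X=\{(\operatorname{tr}X)I+2X\}/(d+2),\qquad B(T_0)=I.$$

**Lemma 1.** *Every point of $\mathcal C$ is the centre of an open ball $\mathcal U$, with closure in $\mathcal C$, having the following property. There are Schwartz densities $f_T$, $T\in\mathcal U$, such that $T_{f_T}=T$ and every functional of $f_T$ is an affine function of $T$. They may all be given covariance matrix $\sigma^2I$, for any sufficiently large $\sigma$. For $d\ge2$, the ball of radius $d^{-5}$ about $T_0$ has this property.*

*Proof.* We first find a ball on whose closure $T=\sum_jw_j(T)v_j^{\otimes4}$, where the $w_j$ are positive affine functions, the $v_j$ are finitely many non-parallel unit vectors, and the $v_j^{\otimes4}$ span $\mathbb T$. Any point of $\mathcal C$ is a strictly positive combination of a spanning set of this kind, so a small ball about it will do.

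For the ball about $T_0$, let $\mathcal M=E(u^{\otimes4}\otimes u^{\otimes4})$, an operator on $\mathbb T$. For standard normal $\xi$, the fourth Hermite component of $\langle Z,\xi^{\otimes4}\rangle$ has variance $24\|Z\|^2$. Therefore

$$\lambda_{\min}(\mathcal M)\ge24/\{d(d+2)(d+4)(d+6)\}\ge d^{-4}.$$

The weights in $T_0+Z=E\{(d+\langle\mathcal M^{-1}Z,u^{\otimes4}\rangle)u^{\otimes4}\}$ are thus positive when $\|Z\|\le d^{-5}$. By Carathéodory's theorem, $u$ may be replaced by a finitely supported unit vector with the same moments up to order eight.

Now take a spherically symmetric Schwartz density $\phi$ with $\tilde\phi$ supported in the unit ball, and put

$$f(x)=\phi(x)\Big\{1+\sum_jc_j^{1/2}\cos(\lambda v_j^\top x)\Big\}.$$

For large $\lambda$ the translates of $\tilde\phi$ that make up $\tilde f$ have disjoint supports. Hence $\tilde f=\tilde\phi$ near the origin, so that $f$ and $\phi$ have the same moments. Also $\tilde g_f=|\tilde f|^2$ is affine in $(c_j)$. By (2.1),

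$$T_f=T_\phi+\sum_jw_j'S_j,\qquad w_j'=\tfrac12R(\phi)\lambda^4c_j,$$

where $S_j\to v_j^{\otimes4}$ as $\lambda\to\infty$. Dilating $\phi$ makes $T_\phi$ arbitrarily small. Since the $v_j^{\otimes4}$ span $\mathbb T$, the equation $T_f=T$ then has, for large $\lambda$, a solution $w'(T)$ that is affine in $T$ and uniformly close to $w(T)$. The resulting $c_j$ are positive and $O(\lambda^{-4})$, so $f\ge0$. ∎

On such a ball each request is an affine function of $T$. The tensors compatible with the answers received so far therefore form an affine section of $\mathcal U$.

Before treating sequential strategies we note that a fixed list cannot be shortened at any finite price, even after pre-scaling or sphering.

**Proposition 1.** *Suppose that a rule uses only the covariance matrix and fewer than $M$ linear combinations of the fourth order $\psi_{\mathbf m}$, with coefficients depending only on the covariance matrix. Then its excess is unbounded over Schwartz densities.*

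*Proof.* Some $Z\neq0$ is annihilated by all the combinations used at covariance matrix $I$. After multiplying $Z$ by a constant, $Z(\ell_v^4)=1$ for some unit vector $v$. Put $P=vv^\top$ and $\Gamma=t^{-1/4}P+I-P$, so that $tZ^\Gamma\to v^{\otimes4}$ as $t\downarrow0$.

For large $\lambda$, and then small $t$, both $T_0$ and $T'=T_0+\lambda tZ^\Gamma$ lie in $\mathcal C$. Matrices $H$ with bounded excess for $T_0$ lie in a compact set of positive definite matrices, on which $Q_{T'}(H)\ge c\lambda$ for some $c>0$. But the choice $H=\lambda^{-1/2}P+I-P$ shows that $\min Q_{T'}=O(\lambda^{1/4})$. So no common choice of $H$ keeps both excesses bounded as $\lambda\to\infty$.

Undoing $\Gamma$ gives two tensors that differ by a multiple of $Z$. Realise them by Lemma 1 with a common covariance matrix $\sigma^2I$, and rescale both densities to have covariance matrix $I$. The rule returns the same matrix for both. ∎

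## 4. The Number of Functionals Required for Optimality

**Theorem 1.** *For every $d\ge1$,*

$$\epsilon_d(N)=0\quad\text{if and only if}\quad N\ge\binom{d+3}{4}.$$

*Moreover, for each non-empty open $\mathcal U\subset\mathcal C$ there is $c>0$ such that every $N$-strategy with $N<M$ has excess at least $c$ at some Schwartz density with $T_f\in\mathcal U$.*

Since $c$ does not depend on the strategy, it does not help to let the strategy vary with the sample size.

The proof uses all the complex solutions of (2.2), with inner products extended bilinearly. For a fixed invertible $B$, equation (2.2) prescribes $T$ on the $D$-dimensional space of quartic multiples of $q_B$. The pairs $(T,B)$ satisfying it therefore form a smooth irreducible variety of dimension $M$, whose projection to the space of complex tensors contains $\mathcal C$.

Over some non-empty Zariski open set $\Omega$ this projection is a finite unramified covering, with sheets $\pm B_1,\ldots,\pm B_\delta$. Continuation along loops in $\Omega$ permutes these $\delta$ pairs. The permutations so obtained form the *monodromy group*. We use the standard fact that it equals the Galois group of the corresponding extension of function fields (Harris, 1979).

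**Lemma 2.** *For $d\ge3$ we have $\delta\ge\frac12(3^d-1)>D$, and the monodromy group is the symmetric group $S_\delta$.*

*Proof.* We bound $\delta$, and then show that the group is doubly transitive and contains a transposition. These two properties force it to be $S_\delta$.

(i) *The degree.* Take $T=(d+2)T_0$, and choose $a>0>b$ with $ab=-\frac12$ and $(d+1)a+3b=0$. For every real unit vector $u$, the matrix $B_u=aI+(b-a)uu^\top$ solves (2.2). In an eigenbasis of $B_u$, with eigenvalues $\lambda_i$, the Hessian of $F_T$ is the form

$$(\operatorname{tr}X)^2+\sum_{i,j}\{2+(\lambda_i\lambda_j)^{-1}\}X_{ij}^2.$$

Its kernel is exactly the tangent space to the manifold $\{B_u\}$.

Add $t\sum e_i^{\otimes4}$ to $T$. On this manifold $F_T$ changes by a constant plus $\frac12t(b-a)^2\sum u_i^4$. Up to sign, $\sum u_i^4$ has $\frac12(3^d-1)$ critical points on the sphere, namely the normalised non-zero vectors in $\{0,\pm1\}^d$. All are non-degenerate. Eliminating the normal coordinates by the implicit function theorem shows that each gives a nearby non-degenerate solution of (2.2) for small $t\ne0$. These solutions have signature $(d-1,1)$, so no two are negatives of each other. They persist at nearby points of $\Omega$.

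(ii) *Double transitivity.* Two solutions with $B'\ne\pm B$ cannot be proportional. Non-singular quadratic forms in $d\ge3$ variables are irreducible, so the common quartic multiples of $q_B$ and $q_{B'}$ are spanned by $q_Bq_{B'}$. Hence, for non-proportional invertible $B$ and $B'$, the equations $TB=B^{-1}$ and $TB'=B'^{-1}$ have rank $2D-1$ in $T$. They are consistent exactly when $\operatorname{tr}(B^{-1}B')=\operatorname{tr}(B'^{-1}B)$. With $B=\Gamma\Gamma^\top$ and $B'=\Gamma C\Gamma^\top$, this reads

$$|C|\operatorname{tr}C-\operatorname{tr}\operatorname{adj}C=0. \tag{4.1}$$

We claim that the polynomial in (4.1) is irreducible. Recall that $|C|$ is irreducible on symmetric matrices. The two homogeneous parts, of degrees $d+1$ and $d-1$, are coprime, since $\operatorname{diag}(1,\ldots,1,2-d,0)$ has zero trace while its adjugate does not. Thus there is no non-constant homogeneous factor. The only other possible factorisation is $(\operatorname{tr}C+c)(|C|+r)$, with $c\ne0$ constant and $r$ homogeneous of degree $d-1$. Its terms of degree $d$ give $c|C|=-r\operatorname{tr}C$, which is impossible.

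The triples $(T,B,B')$ therefore form an affine bundle over an irreducible variety. The part lying over $\Omega$ is connected, which proves double transitivity.

(iii) *A transposition.* Choose a diagonal $Y$ with distinct non-zero entries such that

$$\operatorname{tr}Y=0,\qquad\operatorname{tr}Y^3\ne0,\qquad\operatorname{tr}Y^{-1}\ne0.$$

A small traceless perturbation of $\operatorname{diag}(1,\ldots,1,1-d)$ will do. As in (ii), the equations $T_1I=I$ and $T_1Y=-Y$ are consistent.

The projective quadrics $q_I=0$ and $q_Y=0$ meet transversally, so $q_I$ and $q_Y$ span the quadratic forms vanishing on their intersection. We can thus pick $D-2$ points $v_j$ of the intersection so that $Z=\sum v_j^{\otimes4}$ has kernel $\operatorname{span}(I,Y)$. For $T=T_1+\lambda Z$, the matrix $I$ solves (2.2), and the Hessian $\mathrm{Id}+T$ of $F_T$ at $I$ annihilates $Y$. On a complement of $Y$ containing $I$, the determinant of the Hessian form has a non-zero coefficient of $\lambda^{D-2}$, because $\langle I,(\mathrm{Id}+T_1)I\rangle=2d$. Fix $\lambda$ so that the kernel of the Hessian is exactly $\mathbb CY$.

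The third derivative of $F_T$ along $Y$ is $-2\operatorname{tr}Y^3\ne0$. The derivative of $\langle Y,\nabla F_T(I)\rangle$ with respect to $T$ is evaluation at $q_Iq_Y\ne0$. The projection therefore has a simple fold here: near $I$ there are two solutions, which are exchanged by a loop round a smooth local hypersurface $\Delta$.

Write $B$ and $Y$ for the double solution and the kernel vector as they vary along $\Delta$. Differentiating (2.2) along $\Delta$ and pairing with $Y$ shows that the conormal of $\Delta$ is $q_Bq_Y$. Pairing $TY=-B^{-1}YB^{-1}$ with $B$, and using (2.2), gives $\langle B,TY\rangle=0$. Near our starting point $\operatorname{tr}(Y^{-1}B)\ne0$, so no multiple of $Y$ solves (2.2) there.

It remains to show that the loop moves no other pair, including pairs that might escape to infinity. Near a general point of $\Delta$, take coordinates $(z,w)$ in which $\Delta$ and the complement of $\Omega$ are both $\{z=0\}$. Every branch $B'$ has a Puiseux expansion in $z$ with coefficients holomorphic in $w$. Call a term *irregular* if its exponent is not a non-negative integer. Differentiating $\langle B',TB'\rangle=d$ in a direction $\dot T$ gives

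$$\partial_{\dot T}\log|B'|=-\tfrac12\dot T(q_{B'}^2).$$

Thus $q_{B'}^2$, viewed as a differential form $a\,dz+b\cdot dw$, is closed. Since $\partial_zb=\partial_wa$, its first irregular term has no $dw$ component. The coefficient of that term is therefore proportional to $q_Bq_Y$.

Suppose that $B'$ has a first irregular term $z^rC$. If $r<0$, the coefficient just described is $q_C^2$. This is impossible, because $q_B$ and $q_Y$ are non-proportional irreducible forms. If $r>0$, then $B'$ tends to a solution $C_0$ on $\Delta$, and the coefficient is $2q_{C_0}q_C$. By unique factorisation $C_0$ is proportional to $B$ or to $Y$, and the latter has been excluded. Hence $C_0=\pm B$, and up to sign $B'$ is one of the two branches of the fold. The loop is a transposition. ∎

Call a real affine subspace $\mathcal L\subset\mathbb T$ *rich* if its complexification meets $\Omega$ and the monodromy group over that intersection contains the alternating group $A_\delta$. Any affine subspace containing a rich one is rich. The next lemma is the central step. It holds for every direction, however specially chosen.

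**Lemma 3.** *Let $d\ge3$. Let $\mathcal L$ be rich, have dimension at least two, and meet the open set $\mathcal U\subset\mathcal C$. For every $Z\ne0$ parallel to $\mathcal L$, there is a rich line in $\mathcal L$ that has direction $Z$ and meets $\mathcal U$.*

*Proof.* Parametrise $\mathcal L$ bijectively as $T_1+\sum y_jZ_j+sZ$. Let $\mathbb F_0\subset\mathbb C$ be a countable algebraically closed field over which these tensors and $\Omega$ are defined. Choose real numbers $y_j$, algebraically independent over $\mathbb F_0$, so that the resulting line $T(s)$ meets $\mathcal U$ and misses the origin. Put $\mathbb F=\mathbb F_0(y)$. Then $\mathbb F(s)$ is the function field of $\mathcal L$ over $\mathbb F_0$.

The entries of the $B_i\otimes B_i$ generate a Galois extension $\mathbb E$ of $\mathbb F(s)$ with group $G\supseteq A_\delta$. Let $\mathbb F'$ be the algebraic closure of $\mathbb F$ in $\mathbb E$. The monodromy group of the line is

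$$\operatorname{Gal}\{\mathbb E\mathbb C/\mathbb C(s)\}=\operatorname{Gal}\{\mathbb E/\mathbb F'(s)\},$$

which is normal in $G$. Suppose that the line is not rich. Since $\delta\ge5$, this normal subgroup is trivial. Then every $B_i\otimes B_i$ is a rational function of $s$, and $G=\operatorname{Gal}(\mathbb F'/\mathbb F)$ permutes these functions by acting on their coefficients.

The interval on which $T(s)$ is a positive definite operator has a finite endpoint $\tau$. This is a root of the determinant of $T(s)$ on $\mathbb S$, so its degree over $\mathbb F$ is at most $D$. Hence $\operatorname{Gal}\{\mathbb F'(\tau)/\mathbb F(\tau)\}$ has index at most $D<\delta$ in $G$. As $A_\delta$ has no proper subgroup of index less than $\delta$, this group contains $A_\delta$ and is transitive. We conclude that

$$\text{the rational functions }|B_1|^2,\ldots,|B_\delta|^2\text{ all have the same order at }s=\tau. \tag{4.2}$$

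Reversing $Z$ if necessary, write $T(s)=T_*+tZ$ with $t=s-\tau\downarrow0$. The operator $T_*$ is non-zero, singular and positive semidefinite.

We first show that the common order in (4.2) is that of a pole. Maximise $|B|^2$ over all real symmetric $B$ with $\langle B,T(s)B\rangle\le d$. By Lagrange's condition a maximiser solves (2.2). Take $X\neq0$ with $T_*X=0$, and $c>0$ with $c^2\langle I,T_*I\rangle<d$. For each fixed $\lambda$, the matrix $c(I+\lambda X)$ satisfies the constraint when $t$ is small. Its squared determinant is unbounded in $\lambda$. So the maximum tends to infinity, and some $|B_i|^2$ has a pole. By (4.2), the positive definite solution $B=B\{T(s)\}$ also satisfies

$$|B|\to\infty\quad\text{as }t\downarrow0. \tag{4.3}$$

We now examine this solution directly. Let $V=\{v\in\mathbb R^d:T_*(\ell_v^4)=0\}$. For $v\in V$, two applications of the Cauchy–Schwarz inequality give first $T_*(\ell_v^2\ell_w^2)=0$ and then $T_*(\ell_v\ell_wq_X)=0$, for all $w$ and $X$. Thus $T_*$ annihilates every multiple of $\ell_v$. It follows that $V$ is a subspace, and it is proper because $T_*\ne0$.

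Let $P$ be the orthogonal projection onto $V$. Put $\Gamma=t^{-1/4}P+I-P$ and $\bar T=T(s)^\Gamma$. As $t\downarrow0$ the tensor $\bar T$ converges, with

$$\bar T(\ell_v^4)\to T_*(\ell_v^4)+Z(\ell_{Pv}^4).$$

This limit is positive for every $v\ne0$, since $tZ(\ell_w^4)=T(s)(\ell_w^4)>0$ for non-zero $w\in V$. If $\bar B=B(\bar T)$ has spectral decomposition $\sum\lambda_iv_iv_i^\top$, then

$$d=\sum_{i,j}\lambda_i\lambda_j\bar T\{(\ell_{v_i}\ell_{v_j})^2\}\ge\max_i\lambda_i^2\,\bar T(\ell_{v_i}^4).$$

Hence $\bar B$ is bounded, and so is $\bar B^{-1}=\bar T\bar B$.

Recall that $B=\Gamma\bar B\Gamma$. If $V=\{0\}$ this contradicts (4.3). Otherwise take non-zero $v\in V$ and $w\perp V$. Then $(v^\top Bv)(w^\top Bw)$ has exact order $t^{-1/2}$, which contradicts the rationality of $B\otimes B$. ∎

*Proof of Theorem 1.* The $M$ entries of $T_f$ determine $H(T_f)$, so $\epsilon_d(M)=0$. For the converse, shrink $\mathcal U$ to a ball as in Lemma 1. We shall define *good* affine subspaces, all meeting $\mathcal U$, with three properties:

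(a) $\mathbb T$ is good.

(b) If $\mathcal L$ is good and has dimension at least two, every family of parallel hyperplanes that partitions $\mathcal L$ has a good member.

(c) If $\mathcal L$ is a good line, $B(T)$ is not constant on $\mathcal L\cap\mathcal U$.

For $d\ge3$, take the rich subspaces that meet $\mathcal U$. Lemma 2 gives (a). Lemma 3, with $Z$ parallel to the hyperplanes, gives (b). A solution of (2.2) that is constant on a segment solves it on the whole complex line, and so is fixed by monodromy. This gives (c).

For $d=2$, call a line good if it satisfies (c), and call a larger subspace good if $B(T)$ takes two non-proportional values on $\mathcal L\cap\mathcal U$. If $B(T)$ stays proportional to $B$ along a direction $Z$, then $ZB$ is a multiple of $B^{-1}$. This cannot hold for all $Z$, which gives (a).

For (b), change coordinates so that the two values are $\operatorname{diag}(a_i,b_i)$, $i=1,2$. Suppose that neither of the hyperplanes through the two corresponding tensors is good. Index the entries of a tensor like the $\psi_{\mathbf m}$. Every $Z$ parallel to the hyperplanes then satisfies

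$$Z_{31}a_i+Z_{13}b_i=0,\qquad Z_{40}a_i^2=Z_{04}b_i^2,\qquad i=1,2.$$

Only $Z_{22}$ can be non-zero, so the hyperplanes are lines. On a line that is not good we have $ZB=0$, which forces $Z_{22}=0$ as well. This contradiction proves (b). For $d=1$, the space $\mathbb T$ is itself a line satisfying (c).

To obtain a bound that is uniform over strategies, define $\omega(\mathcal L)$ for subspaces meeting $\mathcal U$ as follows. For a line it is the diameter of $B(\mathcal L\cap\mathcal U)$. In higher dimensions,

$$\omega(\mathcal L)=\inf_W\ \sup_{T\in\mathcal L\cap\mathcal U}\omega(T+W),$$

where $W$ ranges over the hyperplane directions of $\mathcal L$. If $\mathcal L_j\to\mathcal L$, each point of $\mathcal L\cap\mathcal U$ is a limit of points of $\mathcal L_j\cap\mathcal U$. By induction on the dimension, the supremum is therefore lower semicontinuous in $(\mathcal L,W)$. Compactness of the set of directions shows that the infimum is attained and is lower semicontinuous in $\mathcal L$. Properties (a)–(c) now give $\omega(\mathbb T)>0$.

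We may assume that a strategy makes $M-1$ requests, each non-constant on the current subspace, since extra information can be ignored. By the definition of $\omega$, the requests can be answered so that two tensors with $\|B(T)-B(T')\|\ge\omega(\mathbb T)/2$ remain. The strategy returns the same matrix for $f_T$ and $f_{T'}$. By (2.3), (2.4) and compactness of the closure of $\mathcal U$, one of the two excesses is at least a positive constant depending only on $\mathcal U$. ∎

The same obstruction applies to computing the selector from data. Let $\hat\psi_{\mathbf m}(A)=n^{-2}\sum_{i,j}K_A^{(\mathbf m)}(X_i-X_j)$ be the estimator (3.1) of Wand and Jones (1994).

**Corollary 1.** *Let $K$ be Gaussian, fix the pilot matrix $A$, and let $n\ge2M$. There is $c>0$ with the following property. Any deterministic procedure that sees the data only through fewer than $M$ sequentially chosen linear combinations of the $\hat\psi_{\mathbf m}(A)$, $|\mathbf m|=4$, misses the minimum estimated AMISE by a factor of at least $1+c$ on some sample of size $n$.*

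*Proof.* The estimated tensor is that of the kernel density estimate with bandwidth matrix $A/2$, so it lies in $\mathcal C$. By the preceding proof, it suffices to show that its possible values contain an open set.

Let $\Phi(z)$ be the tensor of fourth derivatives of $K_A$. No non-trivial combination of its distinct entries is constant. Hence there are points $z_1,\ldots,z_M$ at which suitable directional derivatives of $\Phi$ form a basis of $\mathbb T$. Place $M$ pairs of observations with differences $z_j$ far from each other and from the remaining observations. At this sample the map to the estimated tensor has surjective derivative. ∎

## 5. Sequential Bandwidth Selection Strategies

In contrast to Proposition 1, sequential strategies can be nearly optimal with few functionals.

**Theorem 2.** *Let $d\ge2$ and $k_0=\lceil\log_2(150\,d\log d)\rceil$. For integers $k$,*

$$\epsilon_d(kD)\le d^{\,6/2^k}-1\qquad(k\ge1), \tag{5.1}$$

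$$\epsilon_d\{(k_0+k+2)D\}\le(4d/k)^{2k}\qquad(k\ge4d). \tag{5.2}$$

*The strategies request only linear combinations of fourth order $\psi_{\mathbf m}$. They achieve these bounds at every density with square integrable second derivatives.*

For $d=20$, for example, 1890 functionals guarantee an excess below 4%, whereas $M=8855$.

The strategies adapt familiar ideas. Equation (2.2) defines the $L_4$ position of Lewis (1978). Linearly convergent algorithms for its discrete version are given by Gribling, Sidford and Zhang (2026) and Padmanabhan (2026), with access to the individual atoms of the measure. Our second step is a matrix version of symmetric scaling (Knight, Ruiz and Uçar, 2014). The trace argument in the third follows the analysis of conjugate gradients by Winther (1980).

*Proof.* Put $T=T_f$ and $B^*=B(T)$. Call $B\succ0$ *feasible* if $\langle B,TB\rangle\le d$, and put $\gamma(B)=\log(|B^*|/|B|)$. By (2.3), for feasible $B$ the matrix $|B|^{-1/(d+4)}B$ has excess at most

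$$\exp\{2\gamma(B)/(d+4)\}-1. \tag{5.3}$$

By (2.1), $T$ is integration against a positive measure, so Hölder's inequality is available.

*Step 1: a starting value from $D$ functionals.* Begin with the coordinate basis $v_1,\ldots,v_d$. For $j=1,\ldots,d$ in turn, request $T(\ell_{v_j}^4)$ and rescale $v_j$ to make it one. Then, for each $i>j$, request $T(\ell_{v_j}^3\ell_{v_i})$ and subtract that multiple of $v_j$ from $v_i$. At the end, the matrix with entries $T(\ell_{v_j}^3\ell_{v_i})$ is unit triangular. By Hölder's inequality $B=d^{-1/2}\sum v_jv_j^\top$ is feasible.

Write $B^*=\sum_{i=1}^dw_iw_i^\top$. Then $\sum T(\ell_{w_i}^4)\le d$, so $\prod T(\ell_{w_i}^4)\le1$. The inequalities of Hadamard and Hölder give

$$\frac{\det(w_1,\ldots,w_d)^2}{\det(v_1,\ldots,v_d)^2}=\det\{T(\ell_{v_j}^3\ell_{w_i})\}^2\le d^d\prod_iT(\ell_{w_i}^4)^{1/2}\le d^d.$$

Hence $\gamma(B)\le\frac32d\log d$.

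*Step 2: halving $\gamma$ with $D$ more functionals.* Given a feasible $B$, request the entries of $G=TB$, which is positive definite. Put

$$B_+=B^{1/2}(B^{1/2}GB^{1/2})^{-1/2}B^{1/2},$$

so that $B_+GB_+=B$. By the Cauchy–Schwarz inequality, $q_{B_+}^2\le q_B\,q_{B_+B^{-1}B_+}$. Therefore $\langle B_+,TB_+\rangle\le\operatorname{tr}(GB_+B^{-1}B_+)=d$, and $B_+$ is feasible.

Also $\operatorname{tr}(B^*G)=\langle B^*,TB\rangle\le d$, so $|B^*||G|\le1$ by the arithmetic–geometric mean inequality. Thus $|B_+|^2=|B|/|G|\ge|B||B^*|$, that is, $\gamma(B_+)\le\frac12\gamma(B)$. With (5.3), this proves (5.1).

*Step 3: reusing earlier answers.* After $k_0D$ requests we have a feasible $C_0$ with $\gamma(C_0)\le1/50$. Suppose that $TC_0,\ldots,TC_{j-1}$ have been requested. Orthonormalise $C_0,\ldots,C_{j-1}$ in the inner product $\langle X,TY\rangle$, and let $V_0,\ldots,V_{j-1}$ be the images under $T$ of the resulting matrices. The operator $T^{(j)}=\sum_{i<j}V_i\otimes V_i$ is known, satisfies $T^{(j)}\preceq T$, and agrees with $T$ on $C_0,\ldots,C_{j-1}$.

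Let $C_j$ minimise $F_j(B)=\frac12\langle B,T^{(j)}B\rangle-\log|B|$ over $B\succ0$. The minimiser exists because $V_0\succ0$. If $C_j$ is in the span of its predecessors, it equals $B^*$ and we stop. Otherwise we request $TC_j$ and put $r_j=\langle V_j,C_j\rangle>0$.

We have $\langle C_j,T^{(j)}C_j\rangle=d$ and $\langle C_j,TC_j\rangle=d+r_j^2$. From $F_j(C_j)\le F_j(B^*)$ we obtain $|C_j|\ge|B^*|$. Hence

$$(1+r_j^2/d)^{-1/2}C_j\ \text{ is feasible and has }\ \gamma\le r_j^2/2. \tag{5.4}$$

This step commutes with changes of coordinates, so in bounding $r_j$ we may assume that $B^*=I$. Then $TI=I$. By (2.1), the trace of $T$ on $\mathbb S$ is $\langle I,TI\rangle=d$. The inequality $q_X^2\le q_Iq_{X^2}$ gives $T\preceq\mathrm{Id}$. Since $\operatorname{tr}C_0\ge d+\log|C_0|\ge d-1/50$,

$$\|TC_0-I\|^2\le\langle C_0-I,T(C_0-I)\rangle\le2d-2\operatorname{tr}C_0\le1/25.$$

For $j\ge1$ put $x=\|C_j-I\|$. We have $|C_j|\ge1$ and $\langle C_j,TC_0\rangle=\langle C_j,T^{(j)}C_0\rangle\le d$. Therefore

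$$x-\log(1+x)\le\operatorname{tr}C_j-d-\log|C_j|\le\langle C_j,I-TC_0\rangle\le x/5+1/50.$$

The first inequality follows by summing over eigenvalues, since $\{t-\log(1+t)\}/t^2$ is decreasing. The outer inequality fails for $x\ge1$, so $x<1$.

In particular $r_1\le\langle C_1-C_0,T(C_1-C_0)\rangle^{1/2}\le2$. Moreover, the $C_j$ with $j\ge1$ lie in $\{0\prec B\preceq2I\}$, where each $F_j$ is strongly convex with constant $\frac14$. Now $\nabla F_{j+1}(C_j)=r_jV_j$ and $\langle V_{j+1},C_j\rangle=0$, so

$$r_{j+1}=\langle V_{j+1},C_{j+1}-C_j\rangle\le4r_j\|V_j\|\|V_{j+1}\|.$$

Since $\sum\|V_j\|^2\le\operatorname{tr}T=d$, the arithmetic–geometric mean inequality gives $r_{k+1}\le2(4d/k)^k$. Finally, (5.3), (5.4) and the inequality $e^{2y/3}-1\le y$ on $[0,1]$ give (5.2). ∎

## 6. Limits on Theoretical Performance

The strategies of Section 5 mostly request blocks of the form $TB$. We now show that arbitrary functionals cannot do much better.

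**Theorem 3.** *There is an absolute constant $C$ such that, for $d\ge2$ and $N\le M/5$,*

$$\epsilon_d(N)\ge d^{-C(1+N/d^2)}.$$

By Theorem 1, any finite number of dimensions can be absorbed into $C$, so we take $d$ large. All implied constants below are absolute.

Let $\mathcal U$ be the ball of radius $d^{-5}$ about $T_0$, on which $\lambda_{\min}(T)\ge1/(d+2)$. For $T$ and $T+Z$ in $\mathcal U$, with positive definite solutions $B$ and $B'$, equation (2.2) gives

$$(T+Z)(B'-B)+B'^{-1}(B'-B)B^{-1}=-ZB.$$

Taking $T=T_0$ and pairing with $B'-B$ shows that $\|B(T)-I\|=O(d^{-3})$ throughout $\mathcal U$. Substituting this back, we obtain

$$B'-B=-J^{-1}ZB+O(d^{-3}\|ZB\|),\qquad J=\mathrm{Id}+T_0, \tag{6.1}$$

where the eigenvalues of $J$ lie in $[1,2]$.

For a subspace $W$ of $\mathbb S\otimes\mathbb S$, let $P_W$ be the orthogonal projection onto it. For $W\subset\mathbb T$, let $s_1(W,T)\ge\cdots\ge s_D(W,T)$ be the singular values of $X\mapsto P_W\{X\otimes B(T)\}$. The adjoint of this map is $Z\mapsto ZB(T)$ on $W$. By (6.1), these numbers measure how far the optimum can move along $W$.

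Averaging over the 24 permutations of the indices gives

$$\|P_{\mathbb T}(X\otimes Y)\|^2=\tfrac16\{\|X\|^2\|Y\|^2+\langle X,Y\rangle^2+4\|XY\|^2\}\ge\tfrac16\|X\|^2\|Y\|^2, \tag{6.2}$$

a case of Bombieri's inequality. In particular $s_D(\mathbb T,T_0)\ge1$.

Put $m=\lfloor0.47D\rfloor$ and $\eta=d^{-8}$. The following lemma shows that a small move of $T$ removes any large gap in the middle of the singular values.

**Lemma 4.** *Let $d$ be sufficiently large, let $W$ have codimension at most $M/5$ in $\mathbb T$, and let $\|T-T_0\|+\eta<d^{-5}$. Then there is $T'\in T+W$ with $\|T'-T\|\le\eta$ and*

$$s_{D-m+1}(W,T')\ge d^{-10}s_m(W,T).$$

*Proof.* Put $B=B(T)$ and $s=s_m(W,T)$. We may assume that $s>0$. There is an $m$-dimensional space of matrices $X$ each of which equals $ZB$ for some $Z\in W$ with $\|Z\|\le\|X\|/s$. Let $Y_1,\ldots,Y_m$ be an orthonormal basis of the image of this space under $J^{-1}$, and put $\sigma=\eta s/2$. Choose $Z_i\in W$ with $Z_iB=-\sigma JY_i$ and $\|Z_i\|\le\eta$. By (6.1),

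$$B(T+Z_i)=B+\sigma(Y_i+E_i),\qquad\|E_i\|=O(d^{-3}).$$

Suppose that none of the $T+Z_i$ has the required property. Then for each $i$ there is an $m$-dimensional subspace $U_i\subset\mathbb S$ on which

$$\|P_W\{X\otimes B(T+Z_i)\}\|\le d^{-10}s\|X\|.$$

The space $\mathcal E=\bigoplus_iU_i\otimes Y_i$ has an orthonormal basis of $m^2$ product tensors. By (6.2), $\operatorname{tr}(P_{\mathcal E}P_{\mathbb T})\ge m^2/6$.

The elements $z=\sum X_i\otimes Y_i$ of $\mathcal E$ with $\sum X_i=0$ form a subspace of codimension at most $D$. For these,

$$z=\sigma^{-1}\sum_iX_i\otimes B(T+Z_i)-\sum_iX_i\otimes E_i.$$

Since $\sum\|X_i\|\le m^{1/2}\|z\|\le d\|z\|$, it follows that $\|P_Wz\|=O(d^{-1})\|z\|$. The projection $P_{\mathbb T}-P_W$ has rank at most $M/5$, and therefore

$$m^2/6\le\operatorname{tr}(P_{\mathcal E}P_{\mathbb T})\le M/5+D+O(m^2d^{-2}).$$

After division by $D^2$, the left side tends to $0.47^2/6>0.036$ and the right side tends to $1/30$. This is a contradiction for large $d$. ∎

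*Proof of Theorem 3.* Use the densities $f_T$ of Lemma 1. Divide the requests into $k=\lceil N/b\rceil$ consecutive blocks of length at most $b=D-2m+1\ge0.06D$.

We maintain a tensor $T$ compatible with all the answers, and the space $W$ of directions along which all the requests so far are constant. Initially $T=T_0$ and $W=\mathbb T$. Before each block, replace $T$ by the tensor $T'$ of Lemma 4, and answer that block according to $f_{T'}$. The earlier answers are unaffected. Since $(k+1)\eta=O(d^{-6})$, the tensors stay inside $\mathcal U$.

The new space $W'$ has codimension at most $b$ in $W$. By the interlacing of singular values,

$$s_m(W',T')\ge s_{m+b}(W,T')\ge d^{-10}s_m(W,T).$$

At the end, therefore, $s_1(W,T)\ge d^{-10k}$. By (6.1) there is $Z\in W$ with $\|Z\|=\eta$ and

$$\|B(T+Z)-B(T)\|\ge\tfrac13d^{-10k-8}.$$

The strategy returns the same matrix for $f_T$ and $f_{T+Z}$. By (2.3), both optimal bandwidth matrices are within $O(d^{-3})$ of $I$, where $H\mapsto|H|^{1/4}H$ has Lipschitz constant $O(d)$. Both minima of $Q$ are $O(d)$. By (2.4), one of the two excesses is at least a constant multiple of $d^{-20k-20}$. Since $k=O(1+N/d^2)$, the theorem follows. ∎

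**Corollary 2.** *Fix $\alpha>0$. For all sufficiently large $d$, and $d^{3+\alpha}\le N\le M/5$,*

$$\alpha\,\frac{N\log d}{d^2}\le\log\frac1{\epsilon_d(N)}\le2C\,\frac{N\log d}{d^2}.$$

*Proof.* The right inequality follows from Theorem 3. For the left, apply (5.2) with $k=\lfloor N/D\rfloor-k_0-2$. For large $d$ we have $k\ge N/d^2\ge d^{1+\alpha}$, and hence $2\log\{k/(4d)\}\ge\alpha\log d$. ∎

## 7. Conclusion

For deterministic strategies judged by worst-case AMISE, the one-stage count of Wand and Jones (1994) for full bandwidth matrices is the exact price of optimality. A shorter fixed list of fourth order functionals can be arbitrarily inefficient. A shorter sequential list can be very efficient, but its worst-case excess cannot be driven to zero.

Several questions remain. The bounds on $\log\{1/\epsilon_d(N)\}$ match up to constants in the range of Corollary 2. For large $d$ and $d^2\log d\le N\le M/5$, (5.1) and Theorem 3 agree only to within a factor of order $\log d$. The constant in Theorem 1 comes from compactness, and its size for bivariate and trivariate data would be of practical interest. We have not treated randomised strategies or diagonal bandwidth matrices. Finally, our results count functionals rather than arithmetic operations, and the running times of the strategies of Section 5 deserve a separate study.
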